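# On Combining Multi-View Active Learning with Semi-Supervised Learning: A Dichotomy for ERM Wrappers under Logical Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when label queries are needed in realizable multi-view learning whose views are tied by logical clauses. We assume α-*expansion* for all classifiers of small error, and consider *wrappers*, which access each view through polynomially many calls to weighted empirical risk minimization (ERM). Let $V$ be the VC-dimension. Every finite set of clause shapes containing implication falls into one of two cases.

In the first case, which includes two agreeing views, $O(V)$ random labels suffice whatever the accuracy $\epsilon$ and the expansion $\alpha$. In the second case, the worst-case sample complexity at $\epsilon=\alpha=V^{-a}$, for fixed $a$ and large $V$, is $V^{\sqrt{2a}\pm O(1)}$. It is attained by combining queries with self-labeling. Wrappers without self-labeling need $\Omega(V^a)$ labels, and wrappers with only random labels need $V^{a-O(\sqrt a)}$.

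## 1. Introduction

Labels are costly, while unlabeled examples are often plentiful. Unlabeled examples are especially useful when each has several *views* whose labels are related, because a violated relation exposes an error without any label.

There are two main ways to exploit this. In *semi-supervised learning* the learners label examples for themselves, as in co-training (Blum & Mitchell, 1998; Balcan et al., 2005). In *active learning* they ask the user about *contention points*, where their predictions conflict, as in co-testing (Muslea et al., 2006). The classical relation is that two views have the same label. Information extraction systems also use rules such as subsumption and mutual exclusion (Carlson et al., 2010). Platanios et al. (2017) studied active learning under such rules and asked for theory covering general logical constraints.

Wang and Zhou (2008) proved that $\widetilde O(V\alpha^{-2}\log\frac1\epsilon)$ queries suffice for two agreeing views under α-expansion, provided that retraining destroys little of what was already correct. They later treated noise (Wang & Zhou, 2010). They also proposed adding semi-supervised learning to save further labels, but did not quantify the saving.

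With unlimited computation, $O(V)$ labels suffice: one searches for hypotheses that fit them and have no contention (Balcan & Blum, 2010). Efficient searches are known in special cases (Blum & Mansour, 2017). The general question is what can be achieved by efficient use of single-view learners.

Related single-view results point in both directions. Counterexamples can yield exponential savings (Beygelzimer et al., 2016; Głuch & Urbanke, 2021), but contention points may cover only an α fraction of the errors. Online learning with ERM has severe limits (Hazan & Koren, 2016; Attias et al., 2025). The bounds of Haghtalab et al. (2022) for smooth adversaries are polynomial in the inverse smoothness, and Wu (2026) proved a square-root lower bound on mistakes even for a known pool.

In this paper, we first show that queries without self-labeling can cost $\Omega(\min(1/\alpha,1/\epsilon))$ labels. Second, we identify *simple* rules, for which $O(V)$ random labels suffice. Third, we give a combined paradigm that works for all rules with

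$$b^6\exp\sqrt{2\ln b\,\ln(1/\alpha)}\ \text{ labels},\qquad b=O\big(V\log\tfrac{V}{\alpha\epsilon\delta}\big).$$

Finally, we show that every set of rule shapes that contains implication and is not simple requires this growth, including the constant 2. The bounds match when $\epsilon=\alpha$ and $V$ is superpolylogarithmic but subpolynomial in $1/\alpha$.

We need no assumption on the effect of retraining. In two other respects we assume more than Wang and Zhou (2008): the base learner performs weighted ERM, and expansion holds for classifiers outside the hypothesis classes too. Our lower bounds apply to wrappers, as defined below.

Section 2 gives preliminaries. Sections 3, 4 and 5 treat active learning, semi-supervised learning and their combination. Section 6 proves the matching lower bound, and Section 7 concludes.

## 2. Preliminaries

There are $J$ views. View $j$ has an instance space $X_j$, a class $\mathcal H_j$ of $\{0,1\}$-valued functions with VC-dimension at most $V$, and a target $c_j\in\mathcal H_j$. We regard $J$ as a constant, take $\alpha,\epsilon,\delta\in(0,\frac1{10}]$, and write $\log$ for $\log_2$.

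A *clause* is a disjunction of literals $y_j$ or $\neg y_j$ on distinct views. Its *shape* records how many literals are positive and how many are negative. An example $x\sim\mathbb D$ consists of instances $x_1,\dots,x_J$ and a set of clauses, which the labels $y_j=c_j(x_j)$ satisfy almost surely. Labeling an example reveals all its $y_j$ and counts as one label.

The problem is *over* $\Gamma$ if all shapes belong to the finite set $\Gamma$. We always assume that $\Gamma$ contains the implication $\neg y_i\vee y_j$. In the classical setting, every example carries the two implications expressing $y_1=y_2$.

For classifiers $f=(f_1,\dots,f_J)$, let $err(f)$ be the probability that some view is misclassified. Let $con(f)$ be the probability of a contention point, that is, an example on which the predictions violate a clause.

**Definition 1** *$\mathbb D$ is α-expanding if $con(f)\ge\alpha\cdot err(f)$ for every measurable $f$ with $err(f)\le\frac1{10}$.*

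For two agreeing views this is the inequality in Eq. 3 of Wang and Zhou (2008), up to a factor 2 in α. Up to the same factor, it holds when both classes have probability at least $1/5$ and both class-conditional distributions expand in the sense of Balcan et al. (2005).

**Definition 2** *A wrapper may draw examples, read their clauses, query their labels, and call ERM. A call specifies a view $j$ and drawn instances with arbitrary labels and nonnegative weights. It returns some $h\in\mathcal H_j$ of minimum weighted error, whose predictions on drawn instances the wrapper can read. The wrapper has no other access to the instances. Its output in each view is a function of the returned hypotheses.*

A wrapper must succeed however ERM breaks ties. It is *efficient* if its numbers of examples and calls are polynomial in $V,1/\alpha,1/\epsilon,1/\delta$.

For a correctly labeled set $\mathcal L$, let $\mathcal H_j[\mathcal L]$ be the set of hypotheses consistent with it. Giving $\mathcal L$ large weights restricts ERM to $\mathcal H_j[\mathcal L]$.

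**Definition 3** *$\Gamma$ is simple if at least one of the following holds:*

1. *Every clause has at most two literals.*
2. *Every clause other than implications and single literals has only positive literals.*
3. *Every clause other than implications and single literals has only negative literals.*

We use the standard VC bounds (Blumer et al., 1989; Anthony & Bartlett, 1999).

**Lemma 1** *Consider a family of sets of VC-dimension at most $V$ and $n$ independent draws.*

*(a) Except with probability $2(2n+1)^V2^{-\rho n/2}$, every set of probability greater than $\rho$ contains a draw.*

*(b) If $n\ge C(V+\log\frac1\delta)/\eta^2$, where $C$ is an absolute constant, then with probability $1-\delta$ all empirical frequencies are accurate to within $\eta/8$.*

By (b), if a classifier has error at most $\eta/8$, then ERM on that many instances labeled by it has error at most $\eta/2$. We call this step *projection*.

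## 3. Sample Complexity of Multi-View Active Learning

We begin with an elementary baseline. A wrapper is *without self-labeling* if it trains only on queried examples with their true labels.

**Theorem 1** *There is an α-expanding problem with two agreeing views and $V=1$ on which every wrapper without self-labeling needs $\Omega(\min(1/\alpha,1/\epsilon))$ labels to reach error $\epsilon$ with probability $1/2$.*

**Proof.** Let $n=\lfloor1/(4\alpha)\rfloor$ and $\gamma=3\epsilon$. An instance $(t,\sigma)$ consists of a depth $t\in\{0,\dots,n\}$ and a bit $\sigma$. The hypotheses are $h_i(t,\sigma)=\sigma\oplus\mathbf 1[1\le t\le i]$ for $0\le i\le n$, and the target is $h_n$. The common label is a fair bit. The two depths are $(0,0)$ with probability $1-\gamma$, and otherwise uniform among the $2n$ pairs $(t,t-1)$ and $(t-1,t)$.

Classifiers with error at most $1/10$ are correct at depth 0, so their error is at most $\gamma$. If they err anywhere, an error of least depth produces contention of probability at least $\gamma/(4n)\ge\alpha\gamma$. Hence $\mathbb D$ is α-expanding.

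Let ERM return the consistent $h_i$ of least index, and let $\tau$ be the largest depth queried so far, initially 0. Under $h_0,\dots,h_\tau$, examples with both depths above $\tau$ have the same distribution of predictions as examples with depths $(0,0)$. A query therefore hits one of the former with conditional probability at most $\gamma$. Any other query raises $\tau$ by at most one.

After $\min(n/2,1/(4\gamma))$ queries, $\tau\le n/2$ with probability at least $3/4$. The output then treats $(0,\sigma)$ and $(t,\sigma)$ alike for all $t>n/2$, although their labels differ. Its error is at least $\gamma/2>\epsilon$. □

## 4. Sample Complexity of Multi-View Semi-Supervised Learning

For simple rules we solve a convex relaxation. A *mixture* $p_j$ is a convex combination of members of $\mathcal H_j[\mathcal L]$. For a literal $z$ on view $j$, let $p(z)$ be $p_j(x_j)$ or $1-p_j(x_j)$ according to its sign. The *deficit* of a clause $\kappa$ is $(1-\sum_{z\in\kappa}p(z))_+$. Let $def(p)$ be the expected total deficit of an example. Note that $def(c)=0$.

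**Lemma 2** *Let $\Lambda(p)=\mathbb E[a_0(x)+\sum_ja_j(x)p_j(x_j)]$, with coefficients of size $O(1)$ that the wrapper can evaluate. Using $poly(V,1/\sigma)$ unlabeled examples and calls, it can find, with probability $1-\sigma$, mixtures with $def(p)\le\sigma$ and $\Lambda(p)\ge\Lambda(c)-\sigma$.*

**Proof.** On a fresh sample, minimize the average sum of squared deficits minus $\beta$ times the empirical version $\hat\Lambda$ of $\Lambda$. Here $\beta$ is a small constant times $\sigma^2$. This objective is convex with curvature $O(1)$, so $n$ Frank–Wolfe steps come within $O(1/n)$ of its minimum (Jaggi, 2013). Each step minimizes a linear function over $\prod_j\mathcal H_j[\mathcal L]$, which takes one call per view.

Stop within $\beta\sigma/2$ of the minimum and compare with $c$. This gives $\hat\Lambda(p)\ge\hat\Lambda(c)-\sigma/2$ and an average squared deficit of $O(\beta)$. By Cauchy–Schwarz the average total deficit is at most $\sigma/2$.

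Mixtures have the same Rademacher complexity as the base class, and deficits are Lipschitz functions of sums of mixtures. So both averages are uniformly accurate to within $\sigma/4$ on a polynomial sample (Bartlett & Mendelson, 2002). □

The roundings below adapt threshold rounding for hitting-set clauses (Khanna et al., 2001) and persistency for constraints on two variables (Nemhauser & Trotter, 1975). Expansion supplies both correctness and progress.

**Theorem 2** *If $\Gamma$ is simple, an efficient wrapper using $O(V+\log\frac1\delta)$ randomly drawn labeled examples reaches error $\epsilon$ with probability $1-\delta$ on every α-expanding problem over $\Gamma$.*

**Proof.** Put $\eta_0=1/(200J^2)$. By Lemma 1, the labeled sample $\mathcal L$ ensures, with probability $1-\delta/3$, that all consistent hypotheses have error at most $\eta_0$. Then $\mathbb E|p_j-c_j|\le\eta_0$ for every mixture.

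By Markov's inequality and projection, it suffices to construct classifiers whose expected error is a small constant times $\epsilon\delta$. A failure of Lemma 2 adds only $O(\sigma)$ to the expectations below.

*Cases 2 and 3.* By symmetry consider case 2. Find $p$ with $def(p)\le\sigma$, draw $\theta$ uniformly from $[\frac1{4J},\frac1{2J}]$, and set $f_j=\mathbf 1[p_j>\theta]$. An error requires $|p_j-c_j|\ge\frac1{4J}$, so $err(f)\le4J^2\eta_0\le\frac1{10}$.

A violated positive clause has deficit at least $1/2$. A violated single negative literal has deficit at least $\frac1{4J}$. The implication $\neg y_i\vee y_j$ is violated only if $p_j\le\theta<p_i$, an interval whose length is the deficit. Thus $\mathbb E\,con(f)\le4J\sigma$, and expansion gives $\mathbb E\,err(f)\le4J\sigma/\alpha$.

*Case 1.* Maintain partial classifiers $g$, initially undecided everywhere. A clause is *pending* if $g$ makes none of its literals true. In each round, apply Lemma 2 with

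$$\Lambda(p)=\mathbb E\sum_{\kappa\text{ pending}}\ \sum_{z\in\kappa\text{ undecided}}\big(p(z)-\tfrac12\big).$$

Draw $\theta$ uniformly from $[0,\frac14]$. Say that $p$ *commits* to the nearer label wherever $|p_j-\frac12|>\theta$. Extend $g$ by these commitments on its undecided instances.

We first show that commitments are almost always correct. Let $f$ follow the commitments of $p$ and equal $c$ elsewhere. Then $err(f)\le2J\eta_0\le\frac1{10}$.

If $f$ violates $z\vee z'$, then one literal, say $z$, is committed false, and $z'$ is not committed true. Hence $p(z')-\frac12\le\theta<\frac12-p(z)$, an interval whose length is the deficit. A violated single literal has deficit above $1/2$. So $\mathbb E\,con(f)\le8\sigma$ and $\mathbb E\,err(f)\le8\sigma/\alpha$. Let $\mu_r$ be the probability that $g$ makes a wrong decision on an example after $r$ rounds. We obtain $\mathbb E\mu_r=O(r\sigma/\alpha)$.

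We next show progress. Let $u_r=\sum_jPr(x_j\text{ is undecided})$ after $r$ rounds. An uncommitted instance has $|p_j-c_j|\ge\frac14$, so $u_r\le4J\eta_0\le\frac1{10}$ for $r\ge1$. Let $c'$ be $c$ flipped on all undecided instances. Expansion gives $con(c')\ge\alpha u_r/J$.

Consider an example on which $g$ makes no wrong decision. Each pending clause has at most two undecided literals, and at least one of them is true. It therefore contributes a nonnegative amount to $\Lambda(c)$. A clause violated by $c'$ is pending and all its undecided literals are true, so it contributes at least $1/2$. Hence

$$\Lambda(c)\ge\alpha u_r/(2J)-O(\mu_r).$$

An instance receives a commitment with probability at least $|p_j-\frac12|$, and an example has at most $3^J$ clauses. The expected decrease of $u_r$ is thus at least $3^{-J}\Lambda(p)$. It follows that

$$\mathbb Eu_{r+1}\le\Big(1-\frac{\alpha}{2J3^J}\Big)\mathbb Eu_r+O(r\sigma/\alpha).$$

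Take $r=O(\alpha^{-1}\log\frac1{\epsilon\delta})$ and $\sigma$ polynomially small, and complete $g$ arbitrarily. □

In particular, for two agreeing views the number of labels need not depend on $\epsilon$ or α.

## 5. Sample Complexity of the Combination

For general rules we need each mistake found at a contention point to reduce a bounded potential. We obtain one by training on self-labeled data with deliberate noise. Randomly labeled auxiliary data were used by Kakade and Kalai (2006) and Haghtalab et al. (2022). Our potential is a form of offset Rademacher complexity (Liang et al., 2015), and our test resembles the error-difference test of Beygelzimer et al. (2010).

Fix one view and omit its index. Take a correctly labeled set $\mathcal L$, a region $P$, and a classifier $f$ with $Pr(x\in P,\ f(x)\ne c(x))\le\rho$. Let $m=\lfloor18d/\rho\rfloor$, where $d$ satisfies $(m+2)^V\le2^d$.

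A *noisy sample* is made by drawing $m$ instances, keeping those in $P$, labeling them by $f$, and flipping each label with probability $1/3$. Let $G(h)$ be the number of errors of $f$ on this sample minus the number of errors of $h$.

Call $x\in P$ *free* if some maximizer of $G$ over $\mathcal H[\mathcal L]$ differs from $f$ at $x$. Two calls test this, since $x$ is free exactly when adding $(x,1-f(x))$ does not raise the minimum training error. Let $\varphi(x)$ be the probability that $x$ is free, with $\varphi=0$ outside $P$. Define

$$\Phi(\mathcal L)=\mathbb E\max_{h\in\mathcal H[\mathcal L]}G(h).$$

**Lemma 3**

*(a) $-6d\le\Phi(\mathcal L)\le d$.*

*(b) If $x\in P$ and $f(x)\ne c(x)$, adding $(x,c(x))$ to $\mathcal L$ lowers $\Phi$ by at least $1-\varphi(x)$.*

*(c) $\mathbb E\varphi(x)\le4\rho$.*

**Proof.** Among the kept instances on which $h\ne f$, let $N_+(h)$ count the flipped ones and $N_-(h)$ the others. Then $G=N_+-N_-$. Given the instances, there are at most $2^d$ prediction patterns, and each satisfies $\mathbb E2^{G}=1$. Jensen's inequality gives $\Phi\le d$. Also $\Phi\ge\mathbb EG(c)\ge-m\rho/3\ge-6d$. This proves (a).

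For (b), whenever $x$ is not free, the new label removes every maximizer, so the integer maximum falls.

For (c), make $m+1$ draws and let $\hat h$ be a maximizer. Each pattern satisfies $\mathbb E[(3/2)^{N_+}(3/4)^{N_-}]=1$, so Jensen's inequality gives

$$\log\tfrac98\cdot\mathbb EN_+(\hat h)+\log\tfrac43\cdot\mathbb EG(\hat h)\le d.$$

Since $\mathbb EG(\hat h)\ge-(m+1)\rho/3$, we get $\mathbb EN_+(\hat h)\le6d+(m+1)\rho$.

If a draw is flipped and is free for the other $m$ draws, every maximizer for the full sample differs from $f$ on it. Hence $\frac{m+1}3\mathbb E\varphi\le\mathbb EN_+(\hat h)$. This gives $\mathbb E\varphi\le18d/(m+1)+3\rho\le4\rho$. □

Let $\mathrm{Doubt}(P,f,\mathcal L,\rho)$ be the set of instances in $P$ that are free for at least half of $d$ fresh noisy samples. Lemma 3 will show that this region is small and that few corrections can occur outside it. Inside it, we query labels and repeat the construction.

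Let $d$ be the least positive integer with $d\ge CV\log\frac d{\alpha\epsilon\delta}$, for a large constant $C$, and put $b=29d$. Let $s$ be the least positive integer with $b^{s(s+1)/2}\ge b/\alpha$.

Each view keeps regions $P_0\supseteq\dots\supseteq P_{s+1}$ and classifiers $f_0,\dots,f_s$. Its prediction $F_j$ is $f_i$ on $P_i\setminus P_{i+1}$ and $f_s$ on $P_{s+1}$. Table 1 describes the process.

---

**Input:** Unlabeled examples from $\mathbb D$

**Process:**

Query $\lceil d/\eta_0\rceil$ random examples, train consistent $h_1,\dots,h_J$, and set $\eta=\eta_0=1/(200J^2)$.

Iterate while $\eta>\epsilon/J$:

1. Set $\rho_0=\eta$ and $\rho_i=\rho_{i-1}/b^{s+1-i}$ for $1\le i\le s$.
2. In each view set $P_0=X_j$, $f_0=h_j$ and $\mathcal L_0=\emptyset$, and run Rebuild(0).
3. Draw $\lceil d/\rho_s\rceil$ examples. If none is a contention point of $F$ lying outside $P_{s+1}$ in every view, go to step 5.
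4. Query one such point $x$. Choose a view $j$ in which $F_j$ errs, and the level $i$ with $x_j\in P_i\setminus P_{i+1}$. Add $(x_j,c_j(x_j))$ to $\mathcal L_i$, run Rebuild($i$) in that view, and return to step 3.
5. Let $h_j$ be the projection of $F_j$, using $\lceil d/\eta^2\rceil$ examples. Halve $\eta$.

**Rebuild($i$):** Set $P_{i+1}=\mathrm{Doubt}(P_i,f_i,\mathcal L_i,\rho_i)$. If $i<s$, draw $\lceil d/\rho_{i+1}\rceil$ examples, query those in $P_{i+1}$, train a consistent $f_{i+1}$, set $\mathcal L_{i+1}=\emptyset$, and run Rebuild($i+1$).

**Output:** $h_1,\dots,h_J$

*Table 1. Combination of multi-view active learning and noisy self-labeling*

---

**Theorem 3** *On every α-expanding problem, with arbitrary clauses, the wrapper in Table 1 is efficient and reaches error $\epsilon$ with probability $1-\delta$ using at most $b^{\sqrt{2\log_b(1/\alpha)}+6}$ labels. Here $b=O(V\log\frac V{\alpha\epsilon\delta})$.*

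**Proof.** Minimality of $s$ gives $s\le\sqrt{2\log_b(1/\alpha)}+2$ and $b^{s(s+1)/2}\le b^3/\alpha^2$. Abort the process if it exceeds the counts derived below. All sample sizes and numbers of steps are then at most $(d/(\alpha\epsilon\delta))^{O(1)}$, with an exponent independent of $C$. For large $C$, the condition $(m+2)^V\le2^d$ follows.

In a call of Doubt, call an instance *exceptional* if its observed frequency of being free differs from $\varphi$ by more than $1/4$. By Hoeffding's inequality, the exceptional set has expected probability at most $2e^{-d/8}$.

Given that the earlier steps succeeded, each of the following fails with probability $e^{-\Omega(d)}$ per step:

- The exceptional set has probability at most $e^{-d/16}\le\rho_s$, and no later draw falls in it. Lemma 3(c) and Markov's inequality then give $Pr(P_{i+1})\le17\rho_i$.
- $Pr(x_j\in P_i,\ f_i(x_j)\ne c_j(x_j))\le\rho_i$. This follows from Lemma 1(a), or from the preceding projection when $i=0$.
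- Creating level $i\ge1$ uses at most $b^{s+2-i}$ labels. The mean is at most $18d\,b^{s+1-i}$, so the Chernoff bound applies.
- Step 3 finds a suitable point whenever such points have probability greater than $\rho_s$.
- The conclusion of Lemma 1(b) holds in step 5.

For large $C$, a union bound makes all of them hold with probability $1-\delta$.

A point added to $\mathcal L_i$ lies outside $P_{i+1}$ and is not exceptional, so it has $\varphi\le3/4$. By Lemma 3(a,b), a level receives at most $28d\le b-1$ points before it is recreated. By induction, level $i$ is created at most $b^i$ times per view and iteration. One iteration therefore costs at most

$$J\Big(\sum_{i=1}^sb^i\,b^{s+2-i}+b^{s+1}\Big)\le J(s+1)b^{s+2}$$

labels. There are at most $\log\frac1\epsilon$ iterations, so the total is at most $b^{s+4}$.

It remains to show that each iteration halves the error bound. Since $F_j=h_j$ outside $P_1$, we have $err(F)\le18J\eta\le\frac1{10}$. At step 5,

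$$con(F)\le\rho_s+17J\rho_s\le18J\alpha\eta/b.$$

Expansion gives $err(F)\le\eta/8$. Projection then gives error at most $\eta/2$ in each view. □

## 6. Lower Bound for the Combination

We now show that the unusual dependence on α in Theorem 3 is forced by every $\Gamma$ that is not simple.

**Theorem 4** *There is an absolute constant $C$ with the following property. Suppose that $\Gamma$ is not simple, $W\ge1/\alpha$, and*

$$K=\Big\lfloor\frac V{C\log^2W}\Big\rfloor\ge\max(2,\sqrt V),\qquad \zeta=\sqrt{2\log_K(1/\alpha)}-C\ge1.$$

*There is an α-expanding problem over $\Gamma$, with VC-dimension at most $V$ and a number of views depending only on $\Gamma$, such that:*

*(a) Every wrapper with at most $W$ examples and $W$ calls needs $K^\zeta$ labels to reach error α with probability $1/2$.*

*(b) If its labeled examples are drawn at random, it needs $K^{\zeta^2/2}$ labels.*

We first build a problem on three views from implications and the Horn clause $y_1\wedge y_2\to y_3$. It has a long sequence of *gates*, each of which determines the next. Decoy hypotheses prevent ERM from passing a gate without a label. Within a gate we use the repeated doubling of uncertainty behind the Horn integrality gaps of Guruswami and Zhou (2012).

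### 6.1. The Distribution

Put $q=1/(8V^2)$ and $L=\lceil\log W\rceil+3$. Take a complete $K$-ary tree whose depth $k\ge1$ is chosen below. Number its nodes $1,\dots,T$ in preorder. Set $p_v=1$ at the root, and $p_v=K^{-(h+1)}$ at other nodes of height $h$, where leaves have height 0.

A *walk* begins by arriving at the root. On arriving at $v$, it *enters* $v$ with probability $p_v$, and otherwise stops in the *yard* of $v$. After entering, it moves to each child with probability $q/K$, and otherwise stops in the *gate* of $v$.

A *standard instance* follows a walk. In a yard its label is 0. In a gate it receives a uniform *slot* $i\in\{-L,\dots,L\}$ and has label 1 with probability

$$\pi_i=0\quad(i<0),\qquad \pi_i=2^{-2^{-i}}\quad(i\ge0).$$

Thus $\pi_0=\frac12$, $\pi_{i-1}=\pi_i^2$ for $i\ge1$, and $1-\pi_L\le2^{-L}$.

The stopping place, slot and label form the instance's *type*, whose distribution we call $\nu$. The instance also carries independent uniform *tags* in $[0,1]$, one for each decoy and mask defined later. Two further instances, $\top$ and $\bot$, have labels 1 and 0 and no tags.

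In a *pair*, $x_1$ and $x_2$ follow the same walk. If it stops in a gate, they receive slots $i$ and $-i$ for a uniform $i$. Their labels have the probabilities of these slots and are complementary if $i=0$. So the two labels are never both 1.

The distribution $\mathbb D$ has five equally likely kinds of example. The first carries implications expressing $y_1=y_2=y_3$. The others carry the Horn clause.

1. *Copy.* The three instances have the same type, drawn from $\nu$.
2. *Exclusion.* $(x_1,x_2)$ is a pair and $x_3=\bot$.
3. *Step.* All three follow one walk. In a gate, $x_1$ and $x_2$ share a uniform slot $i$.
   - If $i\ge1$, their labels are independent, and $x_3$ has slot $i-1$ and label $y_1\wedge y_2$.
   - If $i=0$, their labels are complementary, and $x_3$ has slot $L$ and an independent label.
   - If $i<0$, $x_3$ has slot $i$.
4. *Link.* Choose $e$ uniformly from $\{0,\dots,k-1\}$. Two walks coincide until they arrive at depth $e$ and are independent afterwards. $(x_1,x_2)$ is a pair on the first walk. $x_3$ follows the second, with an independent slot and label. There is one exception: if $x_1,x_2$ are in slot 0 of a gate $t$ and $x_3$ is in slot $L$ of gate $t+1$, then $y_1=y_2$ is a fair bit and $y_3=1$.
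5. *Start.* $x_1=x_2=\top$, and $x_3$ is in slot $L$ of gate 1 with $y_3=1$.

All clauses are satisfied. A walk stops in a given leaf gate with probability

$$g=(q/K)^kK^{-k(k+1)/2},$$

and in any other gate or non-root yard with probability at least $g$.

The parent of node $t+1$ is $t$ or an ancestor of $t$. Letting the walks split there shows that, for each $t<T$, the exceptional link with labels $(1,1,1)$ has probability at least

$$\lambda=\frac{g\,q\,K^{-2k-1}}{20k(2L+1)^2}.$$

**Lemma 4** *$\mathbb D$ is $\lambda/(1100L)$-expanding.*

**Proof.** Let $err(f)\le\frac1{10}$. Then $f$ is correct on $\top$ and $\bot$ in the views where they occur, since each has probability $1/5$ there.

For a type $\omega$, let $m(\omega)$ be the majority prediction of $f_1$ on it. Let $\gamma_\omega$ be the probability of contention on a copy example of that type. The three predictions are independent given $\omega$. So $f_2$ and $f_3$ each differ from $m(\omega)$ with probability at most $2\gamma_\omega$, and $f_1$ with probability at most $3\gamma_\omega$. Use $m$ as a classifier in all views, correct on $\top$ and $\bot$.

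We have $\sum_\omega\nu(\omega)\gamma_\omega\le5\,con(f)$, and in each view the type $\omega$ has probability at most $12L\nu(\omega)$. Hence $f$ and $m$ differ on an example with probability at most $540L\,con(f)$. It now suffices to prove $con(m)\ge\lambda\,err(m)$.

Assume $con(m)<\lambda$, since otherwise we are done. Then $m$ violates no triple of types having probability at least $\lambda$. Induction along the start, step and link examples shows that $m$ is correct on every type with label 1. The exclusion examples then show that it is correct on all yards and all slots $i\le0$.

The remaining errors are types with label 0 in slots $i\ge1$. In each gate that has one, take the erroneous type $\omega$ of least slot. It is the most probable of the at most $L$ erroneous types in that gate. Step examples with $x_1$ of type $\omega$ and $y_2=1$ are violated, and have probability at least $\nu(\omega)/10$. Types with label 0 have probability at most $\nu$ in each view. Therefore $err(m)\le30L\,con(m)\le con(m)/\lambda$. □

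Since $L\le V\le K^2$, there is an absolute integer $C'$ with

$$1100L/\lambda\le K^{k^2/2+C'k}\le K^{(k+C')^2/2}.$$

Choose $k=\lfloor\sqrt{2\log_K(1/\alpha)}\rfloor-C'$. Then $\mathbb D$ is α-expanding, $k\le\log W$, and $K^k\le T\le W$. Taking $C\ge C'+7$ gives $\zeta\le k-6$.

### 6.2. The Hypothesis Class

All three views use the same class. Hypotheses are correct on $\top$ and $\bot$, and we identify each with the set of other instances that it labels 1. Let $\ell$ be an integer equal to a large constant times $\log W$, rounded up.

- $B_v$ is the set of instances with label 1 in gate $v$. $E_v$ is the union of these sets over the subtree of $v$.
- A *decoy* of $v$ contains the instances in gate $v$ whose corresponding tag is below $\pi_i$, where $i$ is their slot. The family $\mathcal B_v$ consists of $B_v$ and $\lceil e^{2\ell}\rceil$ decoys. A standard instance that enters $v$ lies in each fixed member with the same probability $\beta_v\in[\frac3{16},\frac12]$.
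- A *mask* of a non-root node $v$, with sign $\pm$, contains the instances arriving at $v$ whose corresponding tag is below $p_v(\beta_v\pm\frac18)$. The family $\mathcal M_v$ has $Q=\lceil e^{(C_1+2)\ell}\rceil$ masks of each sign, where $C_1$ comes from Lemma 5.

For a leaf, let $\mathcal N_v=\mathcal B_v$. If $v$ has children $v_1,\dots,v_K$, let $\mathcal N_v$ consist of all sets

$$B\cup E_{v_1}\cup\dots\cup E_{v_{i-1}}\cup A\cup M_{i+1}\cup\dots\cup M_K,\tag{1}$$

where $1\le i\le K$, $B\in\mathcal B_v$, $A\in\mathcal N_{v_i}\cup\mathcal M_{v_i}$, and $M_r\in\mathcal M_{v_r}$.

The class is $\mathcal H=\mathcal N_1$. It contains the target $E_1$. Each level adds $O(K\ell)$ to the logarithm of its size, so $\log|\mathcal H|=O(K\log^2W)\le V$ for large $C$. Likewise $\ell\le V$.

An ERM call maximizes $w(A)=\sum_{i\in A}w_i$ for some real weights on the drawn instances. The next lemma shows that a random mask has a fair chance of beating the whole family $\mathcal N_v$. This chance does not depend on the size of $\mathcal N_v$, which keeps the recursion cheap in dimension.

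**Lemma 5** *Take independent standard instances conditioned on arriving at a non-root node $v$. Let $M^\pm$ include each of them independently with probability $p_v(\beta_v\pm\frac18)$. There is an absolute constant $C_1$ such that, for all fixed weights $w$ and every real $a$,*

$$Pr\Big(\max_{A\in\mathcal N_v}w(A)>a\Big)\le4e^{-\ell}+e^{C_1\ell}\sum_\pm Pr\big(w(M^\pm)>a\big).$$

**Proof.** Condition on the set $S$ of instances that enter $v$. Generate $M^\pm$ as a random subset of $S$ with density $\beta_v\pm\frac18$. It suffices to find a number $a_S$ such that:

- the maximum exceeds $a_S$ with probability at most $4e^{-\ell}$; and
- for one of the signs, $w(M^\pm)\ge a_S$ with probability $e^{-O(\ell)}$.

The inequality then follows by separating $a\ge a_S$ from $a<a_S$ and averaging over $S$.

Order $S$ by decreasing $|w_i|$, and let $n$ be a large constant multiple of $\ell$. If $|S|\le n$, take $a_S=\sum_i(w_i)_+$, which a mask attains with probability at least $16^{-n}$. Otherwise put

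$$H=\sum_{i\le n}(w_i)_+,\qquad U=\sum_{i>n}w_i,\qquad N^2=\sum_{i>n}w_i^2.$$

Let $Z\subseteq S$ contain the instances that move to a child. Every $A\in\mathcal N_v$ is a disjoint union $B\cup A'$, with $B\in\mathcal B_v$ and $A'\subseteq Z$. There are at most $e^{3\ell}$ choices of $B$ and $2^V$ choices of $A'$. Each of the next four bounds holds for all choices simultaneously, except with probability $e^{-\ell}$.

1. Call $i\le n$ a *miss* if either $w_i>0$ and $i\notin B\cup Z$, or $w_i\le0$ and $i\in B$. Each index is a miss with probability at least $3/16$. Hoeffding's inequality gives at least $n/8$ misses. So these indices contribute at most $H-n|w_n|/8$.
2. By Hoeffding's inequality, the indices $i>n$ in $B$ contribute at most $\beta_vU+O(\sqrt\ell)N$.
3. Fewer than $\ell$ of the indices $n+1,\dots,n+V^2$ lie in $Z$, because $(qV^2)^\ell\le e^{-\ell}$. They contribute at most $\sqrt\ell N$ to $w(A')$.
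4. Later indices have $|w_i|\le N/V$. Their contribution to a fixed $w(A')$ has mean at most $q(|U|+VN)$ and variance at most $qN^2$. By Bernstein's inequality, it exceeds its mean by more than $2N$ with probability at most $e^{-2V}$. So for all $A'$ it is at most $|U|/8+3N$.

We may therefore take

$$a_S=H-n|w_n|/8+\beta_vU+|U|/8+C_2\sqrt\ell N,$$

where the absolute constant $C_2$ does not depend on $n$.

Now take the mask whose sign is that of $U$. With probability at least $16^{-n}$ it collects $H$ from the first $n$ indices. Its mean on the others is $\beta_vU+|U|/8$.

Deal those other indices cyclically into $r$ blocks. The squared norms of the blocks differ by at most $w_n^2$, so each norm is at least $N/\sqrt r-|w_n|$. The centered sum $Y$ of a block has $\mathbb EY^2$ comparable to the squared norm, and $\mathbb EY^4=O((\mathbb EY^2)^2)$. Hence $\mathbb EY_+=\frac12\mathbb E|Y|$ is comparable to the norm. By the Paley–Zygmund inequality, $Y$ is at least $c_0$ times the norm with probability at least $c_0$, for an absolute $c_0\in(0,1)$.

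By independence, with probability at least $16^{-n}c_0^r$ the mask has weight at least

$$H+\beta_vU+|U|/8+c_0\sqrt rN-r|w_n|.$$

This is at least $a_S$ when $r=\lceil(C_2/c_0)^2\ell\rceil$ and $n\ge8r$. □

### 6.3. Proof of Theorem 4

Draw a pool of $W$ examples in advance and fix the wrapper's random bits. Let $\mathbb D'$ be $\mathbb D$ with the two prescriptions $y_3=1$ replaced by independent labels equal to 1 with probability $\pi_L$. Pools from $\mathbb D$ and $\mathbb D'$ differ in total variation by at most $W2^{-L}\le\frac18$. We analyze a pool from $\mathbb D'$.

*Stages.* At stage $t$, nodes up to $t+1$ are *open* and the others are *closed*. The *visible pieces* are the sets $B_v$ with $v\le t$, the decoys of open nodes, and the masks of nodes with an open parent. A hypothesis is *visible* if it is built in (1) from visible pieces. Order the hypotheses by the first stage at which they become visible, breaking ties in a fixed way. ERM returns the first optimal one.

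Let $\mathcal F_t$ record, for every example in the pool:

- its kind, and its walks up to their first arrival at a closed node;
- its slots in open gates and its labels in gates $1,\dots,t$;
- its tags for visible pieces.

These data determine all predictions of visible hypotheses. Given $\mathcal F_t$, the examples remain independent, and in each single view:

(∗) An instance that has arrived at a closed node continues from there as a standard instance. An instance in slot $i$ of gate $t+1$ has label 1 with probability $\pi_i$.

Indeed, under $\mathbb D'$ every instance in the first four kinds, other than $\bot$, is marginally standard. Instances that share a walk are revealed together, and the walks are Markov. Only the exceptional link makes labels depend on the other walk. It affects a revealed label only when its first gate is at most $t$. Its second gate is then open, so $\mathcal F_t$ already determines whether the exception applies. Start examples satisfy (∗) directly.

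The *rank* of an example is the largest node entered by one of its walks. Start examples have rank 1. Define an *ideal run* that begins at stage 0. A query raises the stage to the rank of the queried example, if that is larger. A call is answered by the first optimal hypothesis among those currently visible.

*The ideal run is slow.* At stage $t$, its history is determined by $\mathcal F_t$ and the queried examples. So (∗) applies to the next new query.

A walk can raise the stage beyond $t+1$ only by entering a closed node $v$ with an open parent. If $v$ has height $h$, this has probability $K^{-(h+1)}$. The parent's subtree is an interval of at most $2K^{h+1}$ nodes containing $t+1$, which bounds the increase. An example has at most two walks, so a query raises the stage by at most $1+2\cdot2=5$ in expectation.

By Markov's inequality, $K^\zeta\le K^k/64$ queries reach stage $T$ with probability at most $1/8$. A random labeled example has rank $T$ with probability at most $2g$. So the same conclusion holds for $K^{\zeta^2/2}\le1/(16g)$ random labels.

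*A visible hypothesis is usually optimal.* Fix $t<T$. Using $\mathcal F_t$, simulate the ideal run as though no queried example entered a closed node, and stop if the stage exceeds $t$. This gives at most $W$ calls determined by $\mathcal F_t$. They include every call that the ideal run makes at stage $t$.

For each such call $w$, consider the inequalities

$$w(B_{t+1})\le\max_{B\in\mathcal B_{t+1}\setminus\{B_{t+1}\}}w(B),\qquad \max_{A\in\mathcal N_v}w(A)\le\max_{M\in\mathcal M_v}w(M),\tag{2}$$

the second for every closed $v$ with an open parent.

Given the revealed walks and slots, the decoys of node $t+1$ restrict to independent, identically distributed vectors on the pool. The same holds for the masks of $v$ of either sign. Apply Lemma 1(a) to halfspaces in $\mathbb R^W$, whose VC-dimension is $W+1$. Except with probability $e^{-\ell}$ per family, the following hold for all $w$ at once:

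- a fresh decoy beats all actual decoys with probability at most $e^{-\ell}$;
- a fresh mask beats all actual masks with probability at most $e^{-(C_1+1)\ell}$.

By (∗), $B_{t+1}$ is conditionally distributed as a fresh decoy, and Lemma 5 applies to $v$. So each inequality in (2) fails with conditional probability at most $6e^{-\ell}$. Over all stages, views, nodes and calls, the failure probability is $O(T^2We^{-\ell})\le\frac18$.

Assume (2). We show by induction, going from $t+1$ up to the root, that each family $\mathcal N_u$ on this path has a visible maximizer. For $u=t+1$, take the best decoy and the best mask of every child.

For a proper ancestor $u$, let $u_r$ be the child on the path. All members of $\mathcal B_u$, and all pieces in earlier child subtrees, are visible. So a set (1) with $i<r$ is visible. If $i\ge r$, replace its part in $u_r$ by a visible maximizer of $\mathcal N_{u_r}\cup\mathcal M_{u_r}$, and each later part by the best mask. The parts have disjoint supports, so the weight does not fall. The result is visible and has the form (1).

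Thus some visible hypothesis is optimal in $\mathcal H$. By the tie-breaking rule, the real and ideal runs coincide.

*The error.* Adding the three losses of $1/8$, with probability at least $5/8$ no returned hypothesis uses $B_T$. On slot 0 of gate $T$ the output then depends only on tags, so it errs with probability $1/2$ there. Copy examples alone give error at least $g/(10(2L+1))>\alpha$. This proves the theorem for the Horn clause.

*Other rules.* A clause can be shortened by assigning its surplus literals to extra views, each with a single instance that makes its literal false. Classifiers with error at most $1/10$ are correct on these views, so expansion is unchanged.

If $\Gamma$ is not simple, it contains a shape with at least three literals. Suppose that some such shape has both signs. After exchanging 0 and 1 everywhere if necessary, it shortens to the Horn clause.

Otherwise, up to the same exchange, $\Gamma$ has a positive shape with at least three literals. Since case 2 of Definition 3 fails, it also has a negative shape with at least two literals. Flip the labels of views 1 and 2 in our construction. The Horn clause becomes $y_1\vee y_2\vee y_3$. The copy constraint becomes $y_1=y_2$ together with $y_1\vee y_3$ and $\neg y_1\vee\neg y_3$. All these clauses are available. □

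Theorems 1–4 together give the dichotomy.

**Corollary 1** *Fix δ and a finite $\Gamma$ containing implication. Consider efficient wrappers on α-expanding problems over $\Gamma$, with a sufficiently large constant number of views.*

*If $\Gamma$ is simple, $O(V)$ random labels suffice for all α and $\epsilon$.*

*Otherwise, let $\epsilon=\alpha\to0$ and $(\log\frac1\alpha)^{\omega(1)}\le V\le\alpha^{-o(1)}$. The optimal worst-case sample complexity is*

$$\exp\Big((1+o(1))\sqrt{2\ln V\,\ln(1/\alpha)}\Big),$$

*while wrappers without self-labeling, and wrappers with only random labels, need at least $\alpha^{-1+o(1)}$ labels.*

**Proof.** In this range $W=poly(1/\alpha)$, so $b=V^{1+o(1)}$ and $K=V^{1-o(1)}$. Also $\log_V(1/\alpha)\to\infty$, so the additive constants in the exponents are negligible. □

The same substitution at $\epsilon=\alpha=V^{-a}$ gives the bounds in the abstract, with constants in the exponents that do not depend on $a$. The boundary in Definition 3 also appears in robust satisfiability, where it marks the clause languages that can be solved with polynomial loss (Dalmau & Krokhin, 2013).

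## 7. Conclusion

We have classified clause constraints by the number of labels that efficient ERM wrappers need under α-expansion. For simple rules, self-labeling makes queries unnecessary. For all other rules, in the range of Corollary 1, each paradigm alone needs at least $\alpha^{-1+o(1)}$ labels. Their combination needs only subpolynomially many, and we have determined the leading term of the exponent.

The upper bound covers every Boolean relation among the views, since any relation is a conjunction of clauses. The classification covers clause shapes only. Extending it to arbitrary families of relations, fixing the additive constant in the exponent, and treating noisy labels remain open.
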